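# Moiré in the Capacitor: the Continuum Limits of Electrostatic Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Electrostatic Field Matching (EFM) transfers data along the field lines of a capacitor. Its exact sampler tosses two coins. One decides whether a sample leaves the source plate backward, and the other whether it passes through the target plate. For finitely many point charges, neither coin is needed. We ask whether the randomized rule is the continuum limit of point charges. In general it is not, and we find all the limits: they are exactly the rules obtained by *correlating* the two coins. Two limits for the same pair of distributions can differ in total variation by an amount arbitrarily close to 2/3, and never by more. The EFM rule is nevertheless canonical. It is the unique extension of the point-charge coupling that is continuous in each distribution separately. In dimension at least three, it is also the limit for independent samples. No regularity of the distributions is assumed.

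## 1 Introduction

Electrostatic generative models move samples along the lines of a Coulomb field.

**Poisson Flow Generative Models** (Xu et al., 2022) use one charged plate and turn noise into data.

**Electrostatic Field Matching** (Kolesov et al., 2025) uses two plates, charged with a source $P$ and a target $Q$. Its main theorem says that the output has law $Q$. Data translation also depends on which input goes to which output, that is, on the *coupling*.

A data set is a finite system of point charges. Its coupling is unambiguous: it is the matrix of fluxes from the positive charges to the negative ones. A line that meets a continuous charge, however, may either stop or pass through, and EFM settles this by a coin toss. This raises a question:

> *When point charges approach $P$ and $Q$, does their coupling approach the EFM coupling?*

**Contributions.** For arbitrary compactly supported $P$ and $Q$:

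1. We classify the decompositions of the capacitor field into lines. Their only freedom is the correlation of the two coins (Theorem 3.2).
2. We show that every correlation is a limit of point charges, and find exactly where the EFM coupling is discontinuous (Theorem 3.3).
3. We show that separate continuity selects the EFM rule, as does independent sampling in dimension $D\ge3$ (Theorem 3.4).

## 2 Background and Related Works

### 2.1 Basic physics

Fix $L>0$ and a closed ball in $\mathbb R^D$. All distributions are probability measures on this ball, and their convergence is weak convergence. We write $\tilde x=(x,z)\in\mathbb R^{D+1}$. The mass of the positive part of a signed measure $f$ is $\|f^+\|$.

**The field.** Let $S_D$ be the area of the unit sphere in $\mathbb R^{D+1}$. The capacitor field is
$$\mathbf E=G*(P\otimes\delta_0-Q\otimes\delta_L),\qquad G(\tilde x)=\frac{\tilde x}{S_D|\tilde x|^{D+1}} .$$
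The vertical component of $G$ is $\frac12\operatorname{sign}(z)K_{|z|}(x)$, where $K_t$ is the Poisson kernel. Put $\bar P=K_L*P$ and $\bar Q=K_L*Q$.

Let $p,q$ be the densities of the absolutely continuous parts of $P,Q$. We set them to $+\infty$ on Lebesgue-null sets carrying the singular parts.

**Arcs and flux.** Let $\Omega$ be the set of points off the two plates where $\mathbf E\ne0$. An *arc* is a maximal integral curve of $\mathbf E$ in $\Omega$. Cover $\Omega$ by countably many flow boxes based on pieces of equipotentials. An arc meets each base at most once, and the fluxes through different bases agree by Gauss's theorem. They define the unique measure $m$ on arcs such that
$$\int\!\!\int_\gamma g\,ds\,dm(\gamma)=\int g\,|\mathbf E|\,d\tilde x\qquad\text{for all Borel }g\ge0. \tag{1}$$

By Lemma A.1, almost every arc has both ends on the plates, with the following distributions.

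| Arcs | Region | Starting points | End points |
|---|---|---|---|
| lower | $z<0$ | $\frac12(P-\bar Q)^+$ | $\frac12(\bar Q-P)^+$ |
| middle | $0<z<L$ | $\frac12(P+\bar Q)$ | $\frac12(Q+\bar P)$ |
| upper | $z>L$ | $\frac12(\bar P-Q)^+$ | $\frac12(Q-\bar P)^+$ |

### 2.2 Electrostatic Field Matching (EFM)

Define the *transparencies* of the two plates by
$$a=\frac{(\bar Q-p)^+}{\bar Q+p},\qquad b=\frac{(\bar P-q)^+}{\bar P+q}.$$

For densities, the sampler of Kolesov et al. (2025, §3.2) reads as follows in this notation.

1. A sample $x\sim P$ first follows a lower arc with probability $1-\mu=(p-\bar Q)^+/(2p)$.
2. It then follows a middle arc.
3. At $z=L$ it stops with probability $\nu=1-b$. Otherwise it follows an upper arc.

By the table, $a$ is the conditional probability that a sample entering a given middle arc has come from a lower arc.

### 2.3 Related works

**Field matching.** Manukhov et al. (2025) extend the transfer theorem to other interaction fields. Shlenskii et al. (2026a) show that returning lines can reverse orientation. Shlenskii et al. (2026b) use the mirror symmetry of the case $P=Q$, as we do in §4. We know of no earlier result on the continuity or statistical consistency of the EFM coupling.

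**Decompositions into lines.** Smirnov (1993) decomposes vector measures into curves, in general non-uniquely. Theorem 3.2 lists all such decompositions for the capacitor. Our bounds on lengths and travel times by flux conservation follow the literature on gravitational allocation (Nazarov et al., 2007; Chatterjee et al., 2010; Holden et al., 2018).

**Grids.** The fraction of field lines passing through one wire grid is classical (Bunemann et al., 1949). So is the optical moiré effect, in which the transmission of two screens depends on their alignment.

## 3 The Continuum Limits of EFM

We explain the mechanism in §3.1, state the theorems in §3.2, and give the corresponding samplers in §3.3.

### 3.1 Intuitive explanation

A plate of point charges is a sieve. It catches some lines and lets the others through. The continuum limit remembers the fractions $a$ and $b$ that pass through each plate. It forgets whether the *same* lines pass through both. Aligned sieves transmit $\min(a,b)$, whereas independent ones transmit $ab$.

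The holes cannot be aligned at will, because each charge bends the lines it is meant to catch. We therefore place the charges by a fixed-point argument.

### 3.2 Formal theoretical justification

**Definition 3.1.** An *ensemble* of $(P,Q)$ is the law of a random 1-Lipschitz curve $\Gamma:[0,\ell]\to\mathbb R^{D+1}$, with $\ell<\infty$, such that:

- $\Gamma$ starts on $z=0$ and ends on $z=L$;
- $\Gamma'=\mathbf E/|\mathbf E|$ while $\Gamma$ is in $\Omega$;
- $\mathbb E\int_0^\ell g(\Gamma(s))\,ds=\int g|\mathbf E|$ for all Borel $g\ge0$.

By Gauss's theorem, the endpoints of $\Gamma$ couple $P$ and $Q$.

Index the middle arcs by their points $(\xi,L/2)$. The flux density of $\xi$ is $\rho=\frac12K_{L/2}*(P+Q)$. Let $x_0(\xi)$ and $y_0(\xi)$ be the start and end of the middle arc. We regard $a=a(x_0)$ and $b=b(y_0)$ as functions of $\xi$.

**Theorem 3.2 (Classification).** *In any ensemble, $\Gamma$ consists almost surely of $A\in\{0,1\}$ lower arcs, one middle arc, and $B\in\{0,1\}$ upper arcs. The curve is a function of $(\xi,A,B)$ that does not depend on the ensemble. Moreover,*
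$$\xi\sim\rho,\qquad \Pr(A=1\mid\xi)=a,\qquad\Pr(B=1\mid\xi)=b .$$
*The formula $c(\xi)=\Pr(A=B=1\mid\xi)$ is a bijection between ensembles and measurable functions, up to null sets, with*
$$\max(0,a+b-1)\le c\le\min(a,b).\tag{2}$$

Write $\pi_c$ for the coupling of the ensemble $c$. The EFM sampler has $c=ab$, so we define
$$\pi(P,Q):=\pi_{ab}$$
for all distributions.

If $P$ or $Q$ is singular, then $a$ or $b$ takes only the values 0 and 1, and (2) leaves a single ensemble. For point charges, it consists of the ordinary field lines.

**Theorem 3.3 (Moiré theorem).** *The limits of $\pi(P_k,Q_k)$, over all finitely supported sequences $(P_k,Q_k)\to(P,Q)$, are exactly the couplings $\pi_c$ with $c$ as in (2). Their diameter in the distance $\sup_S|\pi(S)-\pi'(S)|$ is*
$$\Delta(P,Q)=2\int\min(a,1-a,b,1-b)\,\rho\,d\xi\ \le\ \tfrac23 .$$
*The map $\pi$ is jointly continuous at $(P,Q)$ if and only if $\Delta(P,Q)=0$.*

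The constant $2/3$ is sharp; see §4.1.

**Theorem 3.4 (Selection of the EFM rule).**

*(i) The map $\pi$ is continuous in each argument separately. It is the only such extension of the point-charge coupling.*

*(ii) Let $D\ge3$. Let $P_n,Q_n$ be the empirical measures of two independent i.i.d. samples of size $n$ from $P$ and $Q$. Then $\pi(P_n,Q_n)\to\pi(P,Q)$ in probability.*

The proofs are in Appendices A–C. They give convergence of the laws of whole trajectories.

### 3.3 Inference algorithm

Every limit in Theorem 3.3 can be sampled by changing one step of EFM.

**Algorithm 1: sampling from $\pi_c$.**

1. Draw $x\sim P$. With probability $1-\mu(x)$, follow the lower arc and set $A=1$. Otherwise set $A=0$.
2. Follow the middle arc, and evaluate $a,b,c$ on it.
3. Follow the upper arc with probability $c/a$ if $A=1$, and with probability $(b-c)/(1-a)$ if $A=0$.

For $c=ab$, both probabilities in step 3 equal $b$.

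## 4 Illustrations

### 4.1 Transferring a distribution to itself

Let $Q=P$. The reflection $z\mapsto L-z$ maps arcs to reversed arcs. Hence $x_0=y_0$, $a=b$, and the lower and upper arcs at this point are mirror images. A sample moves exactly when $A\ne B$.

For point charges, the coupling is therefore the identity. The same holds for any $P$ if $c=\min(a,b)$. EFM instead moves a sample with probability
$$2\int a(1-a)\rho\,d\xi=2\int_{\{p<\bar P\}}p\,\frac{\bar P-p}{\bar P+p}\,dx .\tag{3}$$
A continuous compactly supported density takes arbitrarily small positive values, while $\bar P$ is bounded below on its support. So **for every continuous density and every $L$, EFM from $P$ to $P$ is not the identity, and $\pi$ is discontinuous at $(P,P)$.**

Since $\max_{0\le t\le1}2t(1-t)/(1+t)=6-4\sqrt2$ and $\int\bar P=1$, the probability (3) is at most $6-4\sqrt2\approx0.343$.

Both this bound and $\Delta\le2/3$ are sharp. Let $u$ be uniform on the ball, and take $P=tu+(1-t)u_j$ with finitely supported $u_j\to u$. Let $j\to\infty$ and then $L\to0$, so that $\bar P\to u$ in $L^1$. Then (3) tends to $2t(1-t)/(1+t)$, and
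$$\Delta=\int\min\big((\bar P-p)^+,2p\big)\,dx\longrightarrow\min(1-t,2t).$$
Take $t=\sqrt2-1$ and $t=1/3$, respectively.

### 4.2 Consistency cannot be uniform

Let $P$ have a continuous density, and put $d=\int|x-y|\,d\pi(P,P)>0$. For an empirical measure $P_N$, the cost of $\pi(P_N,P_N)$ is zero.

Averaged over $P_N$, the law of $2n$ draws from $P_N$ is within $2n^2/N$ in total variation of the law of $2n$ draws from $P$. Let $N\to\infty$ and apply Le Cam's two-point argument. Every estimator of the EFM transport cost from $n$ samples per plate then has worst-case expected error at least $d/2$, for every $n$.

## 5 Limitations

**Low dimensions.** Our proof of Theorem 3.4(ii) needs $D\ge3$. For $D\le2$, consistency follows from Theorem 3.3 when $\Delta=0$. We leave the other cases open.

**Size of the effect.** We have $\Delta\le2\int_{\{p<\bar Q\}}p=O(L^{-D})$, and $\Delta=0$ if either distribution is singular. For data on a lower-dimensional manifold, Theorem 3.3 is thus a stability theorem.

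**Exact fields.** We study the exact sampler. Network error and the forward-only truncation used in practice are not analyzed.

## Appendix A. Properties of the field lines

The functions $\bar P,\bar Q,\rho$ are comparable to $\kappa(x)=(1+|x|)^{-D-1}$, uniformly in $P,Q$. The kernel $G$ is locally integrable, and neutrality gives $|\mathbf E|=O(|\tilde x|^{-D-1})$ at infinity. Hence, again uniformly,
$$\int\frac{|\mathbf E|}{1+|\tilde x|}\,d\tilde x\le C.\tag{4}$$

If $(P_k,Q_k)\to(P,Q)$, the fields converge in $L^1_{\rm loc}$, and smoothly off the plates. The functions $\bar P_k,\bar Q_k,\rho_k$ converge uniformly and in $L^1$.

Reflection and time reversal exchange the two plates. We therefore argue at one plate only. Put $f=\frac12(\bar P-Q)$, so that $E_z(\cdot,L+t)=K_t*f$ for $t>0$, and set $K_0*f=f$.

**Lemma A.1 (Endpoints).** *Almost every arc has finite length, and the table in §2.1 holds. For $t\ge0$,*
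$$m\{\text{arcs rising above }L+t\}\le\|(K_t*f)^+\|.\tag{5}$$

*Proof.* By (1) and (4), almost every arc has $\int_\gamma ds/(1+|\tilde x|)<\infty$. It thus has finite length and two endpoints outside $\Omega$.

Taking $g=1/|\mathbf E|$ on a bounded set shows that almost every arc is traversed in finite time by $\dot{\tilde x}=\mathbf E$. A zero of $\mathbf E$ off the plates cannot be reached in finite time. So both endpoints lie on the plates.

An arc rising above $L+t+r$ climbs through the layer $t<z-L<t+r$. Apply (1) to $g=E_z^+/|\mathbf E|$ on this layer:
$$r\,m\{\text{arcs rising above }L+t+r\}\le\int_t^{t+r}\|(K_s*f)^+\|\,ds\le r\|(K_t*f)^+\|.$$
Letting $r\to0$ gives (5). In particular, the upper arcs have mass at most $\|f^+\|$.

For $g\in C_c^1$, Gauss's theorem gives
$$\int_{\rm upper}\big[g(\text{start})-g(\text{end})\big]\,dm=-\int_{z>L}\nabla g\cdot\mathbf E=\int g(\cdot,L)\,df .$$
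The start and end measures thus differ by $f$, and the first has mass at most $\|f^+\|$. They must be $f^+$ and $f^-$.

Between the plates $E_z>0$, so middle arcs run from $z=0$ to $z=L$. The same integration by parts gives their row. ∎

**Lemma A.2 (One arc per point).** *There is a Lebesgue-null set $\mathcal N$ with the following property, on either side of either plate. To each $y\notin\mathcal N$ where the one-sided limit of $E_z$ is nonzero, one can measurably assign an arc $\gamma_y$. Almost every arc with an endpoint $y\notin\mathcal N$ on that side equals $\gamma_y$.*

*Proof.* **1. Regular points.** Write $\tilde y=(y,L)$, and let $\mathcal B$ denote a ball. Call $y$ *regular* if
$$|Q-q(y)\,dx|\big(\mathcal B(y,r)\big)=o(r^D)\quad\text{and}\quad\lim_{r\to0}\int_{|u-y|>r}\frac{y-u}{|y-u|^{D+1}}\,dQ(u)\text{ exists}.$$
For any finite measure, both conditions hold Lebesgue-almost everywhere. The first is Lebesgue differentiation. The second is the Calderón–Zygmund theorem on principal values (Mattila, 1995, Ch. 20).

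At a regular point, as $r\to0$, the field $\mathbf E(\tilde y+r\,\cdot)$ converges to a field that is constant on each half-space. The convergence is in $L^1_{\rm loc}$, and smooth off the plane. The vertical components are $\frac12(\bar P(y)\pm q(y))$, with the plus sign below the plate.

To see this, split $Q$ at distance $Mr$ from $y$. The field of the near part converges to that of a uniform disc of radius $M$. On bounded sets, the field of the far part is within $O(1/M)$ of its value at $\tilde y$, which converges by the second condition. Now let $M\to\infty$.

**2. Uniqueness in cones.** We use the argument of Nagumo (1926). Let $t=|z-L|$, and write the field-line equation as $dx/dt=v(x,t)$. If the limit of $E_z$ is nonzero, step 1 gives $v\to w$ and $t|\nabla_xv|\to0$ in every cone with vertex $\tilde y$, for some vector $w$.

Fix $M\ge|w|+1$ and a small $t_0$. In the cone
$$|x-y-tw|\le Mt,\qquad t\le t_0,$$
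we have $|v-w|\le\frac12$ and $|\nabla_xv|\le1/(2t)$. Solutions therefore stay in the cone as $t$ increases. Two solutions that are in the cone at height $t$ differ at height $t_0$ by at most $2Mt(t_0/t)^{1/2}$, which tends to zero with $t$.

Hence the solutions started at $(y,t)$ converge, as $t\to0$, to the only solution that approaches $\tilde y$ inside a cone. This defines $\gamma_y$. Any other arc with endpoint $\tilde y$ on this side is *tangential*, meaning $t/|x-y|\to0$ along it.

**3. Tangential arcs carry no flux.** For an integer $\Lambda$, let $\mathcal Y_\Lambda$ be the set of $|y|\le\Lambda$ such that
$$Q(\mathcal B(y,r))\le\Lambda r^D,\qquad\int_{\mathcal B(\tilde y,r)}|\mathbf E|\le\Lambda r^{D+1}\qquad\text{for all }r\le1.$$
Every regular point belongs to some $\mathcal Y_\Lambda$.

Let $U_t$ be the $t$-neighbourhood of $\mathcal Y_\Lambda\times\{L\}$. It is covered by $O(t^{-D})$ balls of radius $2t$ centred on that set, so $\int_{U_t}|\mathbf E|=O(t)$. By (1) and Fatou's lemma, almost every arc satisfies
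$$\liminf_{t\to0}\operatorname{length}(\gamma\cap U_t)/t<\infty .$$

If $y$ is a density point of $\mathcal Y_\Lambda$, then for every $M$ and all small $t$,
$$U_t\supset\{|x-y|\le Mt,\ |z-L|\le t/2\}.\tag{6}$$
A tangential arc at $\tilde y$ has length at least $Mt$ in this set. Such arcs therefore form an $m$-null family.

Let $\mathcal N$ contain the carrier of the singular part, the non-regular points, and the points that are density points of no $\mathcal Y_\Lambda$. By the table, the points outside $\mathcal N$ where the limit of $E_z$ vanishes carry no endpoint mass. ∎

Step 2 also shows that the EFM prescription of starting at distance $\varepsilon\to0$ from a plate is well defined for merely integrable densities.

**Proof of Theorem 3.2.** A curve of an ensemble spends no time outside $\Omega$. By the uniqueness in (1), its arcs have intensity $m$. Since $m$ is finite, the curve is a concatenation of finitely many arcs.

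Middle arcs only go upward, so there is exactly one. Upper arcs start in $\{q<\bar P\}$ and end in $\{q>\bar P\}$, so two of them cannot be consecutive. The same holds for lower arcs.

By the table, $y_0$ has law $\sigma=\frac12(Q+\bar P)$, and
$$\Pr(B=1,\ y_0\in dy)=f^+(dy)=b(y)\,\sigma(dy).$$
This measure is absolutely continuous. By Lemma A.2, on $\{b>0\}$ the point $y_0$ almost surely determines both the middle arc and the upper arc. Thus $\Pr(B=1\mid\xi)=b$, and the upper arc, when present, is a function of $\xi$. The lower arc is treated in the same way.

An ensemble is therefore determined by the conditional law of $(A,B)$ given $\xi$. The laws on $\{0,1\}^2$ with means $a,b$ are parametrized by (2).

Conversely, draw $\xi\sim\rho$, draw $(A,B)$ from any such law, and attach the corresponding arcs. Their intensity is $m$, so the result is an ensemble. ∎

## Appendix B. Proof of the moiré theorem

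We say that curves converge if their parameter lengths $\ell$ converge and the curves, extended by constants, converge uniformly. We use Skorokhod's theorem to realize convergence in law almost surely.

**Lemma B.1 (Compactness).** *Let $(P_k,Q_k)\to(P,Q)$, and let $\Gamma_k$ follow any ensemble of $(P_k,Q_k)$. The laws of $\Gamma_k$ are tight, and every limit $\Gamma$ follows an ensemble of $(P,Q)$. The points $\xi,x_0,y_0$ converge along with the curves.*

*Proof.* The starting points are bounded, so (4) gives $\mathbb E\log(1+\ell_k)\le C$. Tightness follows from the Arzelà–Ascoli theorem. Since the fields converge smoothly off the plates, $\Gamma$ solves the field-line equation in $\Omega$.

By Fatou's lemma, the occupation measure of $\Gamma$ is at most $|\mathbf E|\,d\tilde x$. Now let $g\in C_c(\Omega)$. On its support, for large $k$, the potentials are uniformly bounded and $|\mathbf E_k|$ is bounded below. The potential decreases along an arc at rate $|\mathbf E_k|$, so each arc has bounded length in this support. Each $\Gamma_k$ has at most three arcs. Bounded convergence then gives $\mathbb E\int g(\Gamma)\,ds=\int g|\mathbf E|$, so the limit is an ensemble.

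Finally, each of $x_0,\xi,y_0$ separates the curve into a part below a horizontal plane and a part above it. This property passes to the limit. By Theorem 3.2, the limit curve has only one such point for each plane. ∎

The labels $A_k,B_k$ need not converge to $A,B$, because an outer arc may shrink to a point. The next lemma controls this.

**Lemma B.2 (Convergence of labels).** *Suppose $\Gamma_k\to\Gamma$ as above.*

*(i) Let $t_k\ge0$ tend to zero, and let $B_k'$ indicate that $\Gamma_k$ rises above $L+t_k$. Then*
$$\limsup_k\Pr(B'_k\ne B)\le\limsup_k\|(K_{t_k}*f_k)^+\|-\|f^+\|.$$

*(ii) If the laws of $y_{0,k}$ are dominated by one finite measure, then $g(y_{0,k})\to g(y_0)$ in probability for every bounded Borel $g$.*

*The analogues of (i) and (ii) hold at the lower plate.*

*(iii) If $P_k=P$ for all $k$, then $A_k\to A$ and $a_k(x_{0,k})\to a(x_0)$ in probability.*

*Proof.* For (i), combine $\liminf B'_k\ge B$, the bound (5), and $\mathbb EB=\|f^+\|$.

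For (ii), approximate $g$ by continuous functions in $L^1$ of the dominating measure.

For (iii), apply (i) with $t_k=0$, using $\bar Q_k\to\bar Q$ in $L^1$. The laws of $x_{0,k}$ are dominated by $P+C\kappa\,dx$, and $a_k\to a$ locally uniformly. So (ii) applies. ∎

**Proof of Theorem 3.4(i).** Let $Q_k\to Q$ with $P$ fixed, and let $\Gamma_k$ follow the EFM ensemble. For any bounded continuous function $F$ of the part of the curve after $x_0$,
$$\mathbb E[A_kF(\Gamma_k)]=\mathbb E[a_k(x_{0,k})F(\Gamma_k)].$$
By Lemma B.2(iii), this identity passes to every subsequential limit. The limit therefore has $c=ab$.

Continuity in $P$ is symmetric. Uniqueness follows by approximating one argument at a time by finitely supported measures. ∎

**Proof of Theorem 3.3.** By Lemma B.1, every limit is some $\pi_c$.

For the converse, let $\mathcal C$ be the closure of the set of triples (source, target, ensemble) with finitely supported source and target. If only the source is finitely supported, the ensemble is still unique. Such triples lie in $\mathcal C$ by Lemma B.1. We show that any ensemble $\eta$ of $(P,Q)$ gives a triple in $\mathcal C$.

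**1. Reduction.** Let $Z=\{0<q<\bar P\}$. When $y_0\notin Z$, we have $b\in\{0,1\}$, and $c$ is forced. When $y_0\in Z$, it determines $\xi$ by Lemma A.2, so $a(x_0)=a^*(y_0)$ for some Borel function $a^*$. Consequently, $\eta$ is determined by the measure
$$\tau(dy)=\Pr(A=1,\ B=0,\ y_0\in dy)\quad\text{on }Z.$$
If $Z$ is null, the ensemble is unique and we are done.

Otherwise fix $h>0$. Up to a null set, split $Z$ into finitely many sets $Z_j$ of positive volume and diameter at most $h$, on each of which $a^*$ oscillates by at most $h$. Put
$$q_j=Q(Z_j),\quad\sigma_j=\sigma(Z_j),\quad\tau_j=\tau(Z_j),\quad F_j=\int_{Z_j}a^*\,d\sigma .$$
Thus $q_j=\Pr(B=0,y_0\in Z_j)$ and $F_j=\Pr(A=1,y_0\in Z_j)$. It follows that $\tau_j\in I_j(F_j,\sigma_j)$, where
$$I_j(F,S)=\big[\max(0,q_j+F-S),\ \min(F,q_j)\big].$$

**2. Placing the charges.** Take finitely supported $P_k\to P$. Choose $\delta_k\to0$ so slowly that $\|K_{\delta_k}*(P_k-P)\|_{L^1}\to0$. Define
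$$\Theta_k=\Big\{\theta\in L^2(Z):\ 0\le\theta\le\bar P_k,\ \int_{Z_j}\theta=q_j\text{ for all }j\Big\}.$$
This set is convex and weakly compact. It is nonempty for large $k$, since $q_j<\int_{Z_j}\bar P$.

For $\theta\in\Theta_k$, put $Q_\theta=\theta\,dy+Q|_{Z^c}$, and consider the unique ensemble of $(P_k,Q_\theta)$. Let $\alpha\in[0,1]$ be a continuous function of the depth that the curve reaches below $z=0$. We take it equal to 0 for depth at most $\delta_k$, and to 1 for depth at least $2\delta_k$.

Let $\varphi_1,\varphi_0$ be the densities on $Z$ of
$$\mathbb E[\alpha;\,y_0\in dy]\quad\text{and}\quad\mathbb E[1-\alpha;\,y_0\in dy].$$
Then $\varphi_0+\varphi_1=\frac12(\bar P_k+\theta)$, which lies between $\theta$ and $\bar P_k$. The laws of $y_0$ are all dominated by $Q+C\kappa\,dy$. By Lemmas B.1 and B.2(ii), both $\varphi_i$ are weakly continuous in $\theta$.

Let $s_j$ be the point nearest to $\tau_j$ in the nonempty interval
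$$I_j\Big(\int_{Z_j}\varphi_1,\ \int_{Z_j}(\varphi_0+\varphi_1)\Big).$$
There are $\lambda_{1j},\lambda_{0j}\in[0,1]$ with
$$\lambda_{1j}\int_{Z_j}\varphi_1=s_j,\qquad\lambda_{0j}\int_{Z_j}\varphi_0=q_j-s_j.$$
Set $\Phi(\theta)=\lambda_{1j}\varphi_1+\lambda_{0j}\varphi_0$ on $Z_j$.

The map $\Phi$ sends $\Theta_k$ into itself. It is weakly continuous: each $\lambda_{ij}$ is continuous unless $\int_{Z_j}\varphi_i\to0$, and in that case its term tends to zero. By the Schauder–Tychonoff theorem, $\Phi$ has a fixed point $\theta_k$. Put $Q_k=Q_{\theta_k}$.

**3. The intended lines stop.** Consider the ensemble of $(P_k,Q_k)$. Since $P_k$ is finitely supported, a point $y_0\in Z$ determines the whole past of its line. Hence $\alpha$ is a function of $y_0$, and $\varphi_1=\alpha(\varphi_0+\varphi_1)$. On $Z_j$, the stopping probability is
$$1-b_k=\frac{\theta_k}{\varphi_0+\varphi_1}=\lambda_{1j}\alpha+\lambda_{0j}(1-\alpha).$$
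Multiplying by $\alpha$ and integrating gives
$$\big|\mathbb E[\alpha(1-B_k);\,y_0\in Z_j]-s_j\big|\le\mathbb E[\alpha(1-\alpha)].\tag{7}$$

**4. The limit $k\to\infty$.** Along a subsequence, $\theta_k$ converges weakly to some $\theta^h$ with $0\le\theta^h\le\bar P$. The ensembles converge to an ensemble $\eta^h$ of $(P,Q^h)$, where $Q^h=Q_{\theta^h}$. This triple lies in $\mathcal C$.

The constraints defining $\Theta_k$ give
$$\|(\bar P_k-Q_k)^+\|\to\|(\bar P-Q)^+\|=\|(\bar P-Q^h)^+\|.\tag{8}$$
By Lemma B.2(i), $B_k\to B$ in probability.

The choice of $\delta_k$ gives
$$\|(K_{\delta_k}*(P_k-\bar Q_k))^+\|\le\|(P-\bar Q^h)^+\|+o(1),$$
and the same bound holds with $2\delta_k$. The same lemma yields $\alpha\to A$ in probability. The indicators of $\{y_0\in Z_j\}$ converge by Lemma B.2(ii).

Define $\tau^h$ for $\eta^h$ as in step 1, and let $F^h_j=\Pr_{\eta^h}(A=1,y_0\in Z_j)$. Passing to the limit in (7) shows that $\tau^h(Z_j)$ is the point of $I_j(F_j^h,\sigma_j)$ nearest to $\tau_j$. The endpoints of this interval are 1-Lipschitz in $F$, so
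$$|\tau^h(Z_j)-\tau_j|\le|F^h_j-F_j|.\tag{9}$$

**5. The limit $h\to0$.** Now $Q^h\to Q$. Along a subsequence, $\eta^h$ converges to an ensemble $\eta^0$ of $(P,Q)$. By Lemma B.2(ii) and (iii),
$$\mathbb E_{\eta^h}\big[|a^h(x_0)-a^*(y_0)|;\,y_0\in Z\big]\to0 .$$
Under $\eta^h$, the event $y_0\in Z_j$ still has probability $\sigma_j$. Therefore $\sum_j|F^h_j-F_j|\le h+o(1)$, and (9) gives $\tau^h\to\tau$.

The labels $A$, $B$ and $1_Z(y_0)$ also converge in probability, by Lemma B.2 and the equality in (8). Thus $\eta^0$ has the same measure $\tau$ as $\eta$. So $\eta^0=\eta$, and $(P,Q,\eta)\in\mathcal C$.

**6. The diameter.** Let $x_1(\xi)$ be the start of the lower arc and $y_1(\xi)$ the end of the upper arc. Then
$$\pi_c-\pi_{c'}=\int(c-c')\,(\delta_{x_1}-\delta_{x_0})\otimes(\delta_{y_1}-\delta_{y_0})\,\rho\,d\xi .$$
Where $c\ne c'$, we have $x_0\in\{p<\bar Q\}$ and $x_1\in\{p>\bar Q\}$, and similarly for $y_0,y_1$. The four terms thus live on disjoint sets. The distance is at most $2\int|c-c'|\rho$, with equality if $c\ge c'$.

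The interval (2) has length $\min(a,1-a,b,1-b)$, which gives the formula for $\Delta$. Moreover,
$$\Delta\le2\int\min(a,1-a)\rho\,d\xi=\int\min\big((\bar Q-p)^+,2p\big)\,dx\le\tfrac23\int\bar Q=\tfrac23 .$$

If $\Delta=0$, the ensemble is unique, and Lemma B.1 gives continuity. If $\Delta>0$, there are point-charge sequences with different limits. ∎

## Appendix C. Proof of consistency for independent samples

We prove Theorem 3.4(ii). The plan is to show that each coin is decided by the sample points near the place where the line meets the plate.

Put $\varepsilon=n^{-1/D}$. Let $\mathbf E_n$ be the empirical field, and let $\Gamma_n(\xi)$ be its line through $(\xi,L/2)$. Let $B_n^H(\xi)$ indicate that this line rises above $L+H\varepsilon$. Define $A_n^H(\xi)$ symmetrically.

In steps 1–4, fix a typical $\xi$ with $0<b<1$, and put $y=y_0(\xi)\notin\mathcal N$. Write the middle arc of $\mathbf E$ as $x=\gamma(t)$, where $t=L-z$. By the proof of Lemma A.2, $\gamma(t)=y+tw+o(t)$. Constants in steps 1–3 may depend on $\xi$.

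**1. The line is tracked down to the sample spacing.** Consider the tube $|x-\gamma(t)|\le t/8$, $0<t\le L/2$. In it, $\mathbf E$ and $t\nabla\mathbf E$ are bounded, $E_z$ is bounded below, and the slope field satisfies $|\nabla_xv|\le C+1/(16t)$.

Since $Q(\mathcal B(y,r))\le Cr^D$, independence of the sample points gives, near the tube at level $t$,
$$\mathbb E|\mathbf E_n-\mathbf E|^2\le\frac{C}{nt^D}=C(\varepsilon/t)^D .$$
The difference $\mathbf E_n-\mathbf E$ is harmonic there. Apply interior estimates and Chebyshev's inequality on each dyadic range of $t$. The failure probabilities are summable because $D>5/2$. We obtain tight random constants $M_n$ such that, in the tube,
$$|\mathbf E_n-\mathbf E|+t|\nabla(\mathbf E_n-\mathbf E)|\le M_n(\varepsilon/t)^{5/4}\qquad(t\ge\varepsilon).$$

For $t\ge H_0\varepsilon$, with $H_0$ large in terms of $M_n$, it follows that
$$|v_n-v|\le CM_n(\varepsilon/t)^{5/4},\qquad|\nabla_xv_n|\le C+\frac1{8t}.\tag{10}$$
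Apply Grönwall's inequality from $t=L/2$ toward the plate. The empirical line $\gamma_n$ stays in the tube for $t\ge H_0\varepsilon$, and
$$|\gamma_n(t)-\gamma(t)|\le CM_n\int_t^{L/2}(\varepsilon/s)^{5/4}(s/t)^{1/8}\,ds\le CM_n\,\varepsilon\,(\varepsilon/t)^{1/4}.\tag{11}$$

**2. The local field converges.** Centre the $Q$-sample at $y$ and dilate it by $1/\varepsilon$. Since $y$ is regular, the resulting process $\Pi_n$ converges to a Poisson process $\Pi$ of intensity $q(y)$. In the rescaled field $\mathcal E_n(u)=\mathbf E_n(\tilde y+\varepsilon u)$, each point of $\Pi_n$ has charge $-1$.

On $|u|\le r/2$, split $\mathcal E_n$ into three terms.

- The first is the Coulomb field of the points of $\Pi_n$ within distance $r$ of the origin.
- The second is the expectation of the remaining field. It converges as $n\to\infty$, by step 1 of Lemma A.2.
- The third is the fluctuation of the remaining field. By the same variance computation and interior estimates, its supremum has $L^2$ norm $O(r^{-D/2})+o(1)$.

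Let $n\to\infty$ and then $r\to\infty$. Jointly with $\Pi_n$, the field $\mathcal E_n$ converges in law to a field $\mathcal E$ that is a function of $\Pi$. The convergence is locally smooth once the Coulomb fields of the nearby charges are subtracted.

**3. The local line is a function of $\Pi$.** By (11), any joint limit of the rescaled lines is a line $x=\zeta(t)$ of $\mathcal E$ with
$$\zeta(t)=tw+O(t^{-1/4})\qquad(t\to\infty).$$
By (10), the distance $d(t)$ between two such lines satisfies $|d'|\le d/(8t)$ for large $t$. Hence, for large $t_0$,
$$d(t_0)\le d(t)(t/t_0)^{1/8}\to0\qquad(t\to\infty).$$
The line is therefore unique. Continue it as a maximal solution of $\dot u=\mathcal E(u)$ off the charges. Its supremal height $H^*$ above the plate is a function of $(\xi,\Pi)$.

**4. The line does not wander along the plate.** Fix integers $H'$ and $\Lambda$, and let $U=U_{2H'\varepsilon}$ be as in Lemma A.2.

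On each covering ball of radius $r=4H'\varepsilon$, we have $\mathbb E\int|\mathbf E_n-\mathbf E|\le Cr^{D+1}$. Indeed, the charges within $2r$ of the centre have expected mass $O(r^D)$, and a unit charge contributes $O(r)$ to the integral. The field of the other charges has variance $O(1/(nr^D))=O(1)$.

Thus (1), applied to $\mathbf E_n$, gives
$$\mathbb E\int\rho_n(\xi)\,\frac1\varepsilon\int_{\Gamma_n(\xi)\cap U}\Big(1+\frac1{|\mathbf E_n|}\Big)ds\,d\xi=\frac1\varepsilon\,\mathbb E\int_U(|\mathbf E_n|+1)\le C .$$
Here $\rho_n$ is uniformly comparable to $\rho$. Use (6) and Fatou's lemma. For almost every $\xi$, the limit line almost surely has finite length and finite travel time in each layer of half-width $H'$ around the plate.

Choose $H>0$ outside a countable set, so that $\Pr(H^*=H)=0$ for almost every $\xi$. There are two cases.

- If $H^*>H$, the approximating lines also exceed height $H$.
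- If $H^*<H$, the limit line eventually stays in a layer, because $\mathcal E_z>0$ on and below the plate. It converges in finite time, so by maximality it ends at a charge. In a small ball around that charge the field points inward, and the approximating fields do likewise around their corresponding charge. Their lines are absorbed as well.

Hence
$$(\Pi_n,B_n^H(\xi))\ \Longrightarrow\ (\Pi,1_{\{H^*>H\}}).\tag{12}$$
The same argument applies to $A_n^H(\xi)$ when $0<a<1$.

**5. Independence.** Given the data, draw two lines $\Gamma_n,\Gamma_n'$ independently from the empirical ensemble $\eta_n$. We have $\rho_n\to\rho$ in $L^1$ almost surely. With probability tending to one, we may thus take their midpoints to be independent draws $\xi,\xi'\sim\rho$, independent of the data.

Pass to a subsequential limit $(\Gamma,\Gamma')$, jointly with the labels $A^H,B^H,A'^H,B'^H$ for a sequence of allowed $H\to\infty$. The ensembles of $(P,Q)$ form a compact convex set, and $\eta_n$ approaches this set almost surely by Lemma B.1. So both $\Gamma$ and $\Gamma'$ follow ensembles of $(P,Q)$.

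Given $(\xi,\xi')$, consider those of the four points $x_0(\xi),y_0(\xi),x_0(\xi'),y_0(\xi')$ whose transparency lies strictly between 0 and 1. Two such points on the same plate are almost surely distinct, and the samples on the two plates are independent. The limiting Poisson processes at these points are therefore independent. By (12), the corresponding labels are conditionally independent given $(\xi,\xi')$.

It remains to let $H\to\infty$. Put $f_n=\frac12(\bar P_n-Q_n)$. For large $n$ we have $(K_{H\varepsilon}*f_n)^+\le C\kappa$, with $C$ independent of $H$. At a regular point $y$, the variable $K_{H\varepsilon}*Q_n(y)$ has mean tending to $q(y)$ and variance at most
$$n^{-1}\|K_{H\varepsilon}\|_\infty\,(K_{H\varepsilon}*Q)(y)\le C(y)H^{-D}.$$
Dominated convergence gives
$$\limsup_{H\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\|(K_{H\varepsilon}*f_n)^+\|\le\|f^+\|=\mathbb EB .$$
Since $B^H\ge B$, the bound (5) shows that $B^H\to B$ in probability. The other three labels converge in the same way.

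Conditional independence passes to this limit. A label whose transparency is 0 or 1 is constant given $(\xi,\xi')$. Hence $A,B,A',B'$ are conditionally independent given $(\xi,\xi')$. By Theorem 3.2, $\Gamma$ and $\Gamma'$ are independent, and each follows the EFM ensemble $\eta$.

For every bounded continuous function $F$ of the curve, $\int F\,d\eta_n$ thus has mean tending to $\int F\,d\eta$ and variance tending to zero. Taking $F$ to be a function of the endpoints proves the theorem. ∎
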